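\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Error Floor of Optimal Shaping Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shaping code that attains the minimum wear cost has asymptotically no redundancy left for error correction, so read errors can propagate in its decoder. In this work, we determine how much propagation is unavoidable. The source is any finite-alphabet stationary ergodic process, the cost is additive, and the code rate lies in the range where the optimal level distribution is non-uniform and has full support. Each cell is independently erased or randomized with probability $\rho$. We prove that the least asymptotic symbol error rate among minimum-cost block codes converges, as $\rho\to0$, to the Ornstein $\bar d$-distance from the source to the class of processes isomorphic to a Bernoulli shift times a zero-entropy system. This floor does not depend on the costs or the rate. A minimum-cost code whose error rate vanishes with $\rho$ exists if and only if the source is such a product. In particular, there is a mixing source for which every minimum-cost code loses a fixed fraction of the data at every positive read error rate. The same results hold for lossless compression to the entropy rate. The lower bound applies to arbitrary encoders and decoders. The matching codes depend on the source and are not claimed to be efficient.
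\end{abstract}

\section{Introduction}

The wear of a flash memory cell depends on the level to which it is programmed. A \emph{shaping code} uses the redundancy of the data, or some extra cells, to write the less harmful levels more often. In~\cite{Jagmohan}, Jagmohan et al.\ designed such codes for uniform data. In~\cite{Sharon}, Sharon et al.\ introduced rate-1 \emph{direct shaping codes}, which learn a dictionary from structured data. The minimum average cost at a given rate was determined for i.i.d.\ sources by Liu et al.~\cite{LiuJournal}.

In~\cite{LiuSiegel}, Liu and Siegel analyzed two weaknesses of direct shaping codes. These codes reach the minimum cost only for special source distributions, and a read error can corrupt the dictionary and, through it, the rest of the file. Liu and Siegel also showed that protecting an initial segment makes such corruption much less likely. Their results raise the question of whether both weaknesses can be removed at once. For arbitrary structured data, is there a minimum-cost code, perhaps protecting a vanishing fraction of the cells, in which a small read error rate causes only a small data error rate?

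We answer this question for stationary ergodic sources and memoryless read errors. The answer is negative in general, and we find the unavoidable error rate exactly. It is the $\bar d$-distance from the source to the processes that split into an i.i.d.\ part and an independent zero-entropy part. Roughly speaking, the zero-entropy part can be protected for free, and the i.i.d.\ part needs no protection. The main work is to prove that no code can tolerate noise in any other way.

Several lines of work are related. Gray, Ornstein and Dobrushin~\cite{GOD} applied isomorphism theory to noisy channels, for sources with entropy strictly below capacity. Kochman et al.~\cite{KOP} and Roozbehani and Polyanskiy~\cite{RP} bounded the performance of one code at two noise levels for memoryless sources, for which our floor is zero. Wen and Gohari~\cite{WenGohari} studied stability of the encoder rather than the decoder. Austin~\cite{Austin} proved that every ergodic source splits into an i.i.d.\ part and a part of arbitrarily small entropy. Our theorem gives an operational meaning to the difference between small entropy and zero entropy.

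The closest earlier result is due to Marton and Shields~\cite{MartonShields}, who characterized the stationary codings of i.i.d.\ processes by a concentration property. Concentration is preserved by Lipschitz maps, so their theory suits decoders that tolerate \emph{every} small error pattern. A decoder that tolerates \emph{random} errors need not be close to Lipschitz, as a majority vote shows. It may also correct some errors, since an optimal code of length $n$ can contain $o(n)$ parity checks. Our main technical result, Theorem~\ref{thm:decouple}, is a substitute for concentration that holds for every such decoder. Its proof uses Marton's coupling inequality~\cite{Marton}, biased Fourier expansions~\cite{ODonnell}, and the pinning method of Montanari~\cite{Montanari} and Raghavendra and Tan~\cite{RT}.

In Section~\ref{sec:model} we describe the model and state the main theorem. In Section~\ref{sec:analysis} we analyze an arbitrary decoder of an optimal code. In Section~\ref{sec:lower} we derive the lower bound on the error rate, and in Section~\ref{sec:codes} we construct codes that match it.

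\section{Optimal Shaping Codes and Their Error Floor}\label{sec:model}

Logarithms are natural, and $h_2$ is the binary entropy function. We write $\Law(\cdot)$ for a probability law, $d_H$ for Hamming distance, and $d$ for Hamming distance divided by the length.

\subsection{Codes and Read Channels}

Let $\bX=(X_i)_{i\in\mathbb Z}$ be a stationary ergodic source with finite alphabet $\cX$ and entropy rate $h$. Let $\cY$ be a finite set of cell levels with costs $c(y)$, extended additively to words. A code with \emph{expansion factor} $f>0$ stores $X^n=(X_1,\dots,X_n)$ in $N=\lceil fn\rceil$ cells. If $v$ levels have the least cost, we assume that
\begin{equation}\label{eq:range}
\log v<h/f<\log|\cY|.
\end{equation}
Then there is a unique $\mu>0$ for which the distribution $Q(y)\propto e^{-\mu c(y)}$ has entropy $h/f$. Set $C^*=\sum_yQ(y)c(y)$.

A \emph{code} $\phi$ is a sequence of maps $\phi_n:\cX^n\to\cY^N$ such that $X^n$ can be recovered from $Y=\phi_n(X^n)$ with probability tending to 1. Fano's inequality gives $H(Y)=nh+o(n)$, so
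\[
D(\Law(Y)\|Q^N)=NH(Q)-H(Y)+\mu(\E c(Y)-NC^*)=\mu(\E c(Y)-NC^*)+o(n).
\]
Thus $C^*$ is a lower bound on the asymptotic average cost, as in~\cite{LiuJournal}. We call $\phi$ \emph{optimal} if $\E c(Y)/N\to C^*$. An optimal code satisfies
\begin{equation}\label{eq:div}
D(\Law(Y)\|Q^N)=o(n).
\end{equation}

When the memory is read, each cell fails independently with probability $\rho\in(0,1)$. On the \emph{erasure channel}, a failed cell is marked as erased. On the \emph{symmetric channel}, it is replaced by a uniformly random level. For SLC flash, the latter is the binary symmetric channel of~\cite{LiuSiegel} with crossover probability $\rho/2$. With $Z$ denoting the word read, the \emph{error rate} of $\phi$ is
\[
E_\phi(\rho)=\limsup_{n\to\infty}\ \min_{\psi}\ \E\, d(X^n,\psi(Z)).
\]
The decoder $\psi$ may depend on $n$, $\rho$ and the source.

\subsection{Sources That Split}

For two laws on $\cX^n$, let $\bar d_n$ be the least expected value of $d$ over their couplings. For stationary processes, $\bar d(\bX,\bX')$ is the limit of $\bar d_n$ on their length-$n$ marginals. It equals the minimum of $\Pr\{X_0\ne X_0'\}$ over stationary couplings~\cite{Shields}.

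We say that an ergodic process \emph{splits} if it is isomorphic to the product of a Bernoulli shift and a zero-entropy system, either of which may be trivial. Let $\cP$ be the class of $\cX$-valued stationary codings of pairs $(\bB,\bU)$ of independent finite-alphabet processes, where $\bB$ is i.i.d.\ and $\bU$ is ergodic with entropy rate zero. Define
\[
\Delta(\bX)=\inf_{\bX'\in\cP}\bar d(\bX,\bX').
\]
We use the following known results.
\begin{itemize}
\item[(F1)] An ergodic $\cX$-valued process belongs to $\cP$ if and only if it splits~\cite{Thouvenot,Krieger}, and this class is $\bar d$-closed~\cite{ST}. Hence $\Delta(\bX)=0$ if and only if $\bX$ splits.
\item[(F2)] The tail $\sigma$-field $\bigcap_s\sigma(X_i:i\le -s)$ is generated by a finite-alphabet, zero-entropy stationary coding of $\bX$. This combines the Rokhlin--Sinai theorem~\cite{Glasner} with Krieger's generator theorem~\cite{Krieger}.
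\item[(F3)] If $P$ is a product law on a product of $k$ finite sets, any law $\nu$ can be coupled to $P$ so that $\E d_H\le\sqrt{kD(\nu\|P)/2}$~\cite{Marton}.
\item[(F4)] Bernoulli shifts of equal entropy are isomorphic. There is a measurable flow $(S_t)$ such that, for each $t>0$, $S_t$ is a Bernoulli shift of entropy $th$~\cite{Ornstein}.
\end{itemize}

\subsection{The Error Floor}

\begin{theorem}\label{thm:main}
Let $\bX$ be a stationary ergodic source satisfying~\eqref{eq:range}. The following hold for both read channels.
\begin{itemize}
\item[(a)] For every optimal code, every $\rho\in(0,1)$ and all decoders $\psi_n$,
\[
\liminf_{n\to\infty}\E\, d(X^n,\psi_n(Z))\ge\Delta(\bX).
\]
\item[(b)] For every $\eps>0$, there are an optimal code $\phi$ and a constant $K_\eps$ such that $E_\phi(\rho)\le\Delta(\bX)+\eps+K_\eps\rho$ for all $\rho$.
\item[(c)] If $\bX$ splits, there is an optimal code $\phi$ with $E_\phi(\rho)\to0$ as $\rho\to0$.
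\end{itemize}
In particular,
\[
\lim_{\rho\to0}\ \inf_{\phi\ \mathrm{optimal}}E_\phi(\rho)=\Delta(\bX).
\]
\end{theorem}

Combining (a), (c) and (F1), we obtain the following characterization.

\begin{corollary}
Under~\eqref{eq:range}, a stationary ergodic source has an optimal shaping code whose error rate vanishes as $\rho\to0$ if and only if it splits.
\end{corollary}

\begin{example}
Irreducible aperiodic finite Markov chains are isomorphic to Bernoulli shifts~\cite{FO}. These chains, and the hidden Markov sources derived from them, therefore have error floor zero.
\end{example}

\begin{example}
Label the integers with independent fair bits, and let $X_i$ record the $i$th step of a simple random walk together with the label of its current position. This source has four letters and $h=\log2$. It is a K-process~\cite{Meilijson}, so it is mixing and has no nontrivial zero-entropy factor. It is not Bernoulli~\cite{Kalikow}, and hence $\Delta(\bX)>0$. Condition~\eqref{eq:range} holds with $f=1$ and the MLC cost model $[0,0.58,0.87,1.29]$ of~\cite{LiuSiegel}. Every optimal rate-1 code for this source thus has error rate at least $\Delta(\bX)$, however small $\rho$ is.
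\end{example}

\begin{remark}
The order of the limits matters. If a fixed excess cost is allowed, separate source and channel coding removes the errors for small enough $\rho$. Theorem~\ref{thm:main} identifies the error rates for which some excess is needed. Any rate above $\Delta(\bX)$ is free for small $\rho$. For a rate below $\Delta(\bX)$ and a fixed $\rho$, the excess is bounded away from zero. Otherwise we could insert blocks from a sequence of ever cheaper codes into one optimal code, contradicting (a).
\end{remark}

\begin{remark}\label{rem:compression}
The theorem also holds for lossless compression to the entropy rate. Here $h>0$, $Q$ is uniform, $f=h/\log|\cY|$, and a code is optimal if it uses $fn+o(n)$ cells. The proof of (a) uses only~\eqref{eq:div} and $N=O(n)$. In the proofs of (b) and (c), the header of Lemma~\ref{lem:code} is simply appended to the codeword.
\end{remark}

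\section{Error Propagation Analysis}\label{sec:analysis}

In this section and the next, we fix an optimal code, a value of $\rho$, and a sequence of decoders. An erased cell can be filled with a random level, so it suffices to treat the erasure channel with randomized decoders. Let $d_0$ be the limit inferior in Theorem~\ref{thm:main}(a).

Random variables, sets and functions depend on $n$, and side variables such as $A,V,W$ are finite-valued. To avoid repeated passage to subsequences, we fix a nonprincipal ultrafilter along which the decoders' error rate tends to $d_0$. In these two sections and the Appendix, limits in $n$ and the notation $o(\cdot)$ refer to this ultrafilter.

Let $\Sigma\subset\mathbb R^{\cX}$ be the simplex of distributions on $\cX$. We give $(\mathbb R^{\cX})^n$ the Hilbert norm $\|v\|^2=\frac1n\sum_i|v_i|^2$, where $|\cdot|$ is the Euclidean norm. For random $v$, put $\|v\|_2=(\E\|v\|^2)^{1/2}$. For $v\in\Sigma^n$, define $d(x,v)=\frac1n\sum_i(1-v_i(x_i))$. Then $\|v\|\le1$, and
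\begin{equation}\label{eq:lip}
|d(x,v)-d(x,v')|\le\frac1n\sum_i|v_i-v_i'|\le\|v-v'\|.
\end{equation}

\subsection{Pinning}

Our first lemma says that, after $o(n)$ entries of a sequence are revealed, side information of small rate tells little about a typical entry. It is a version of the pinning lemmas in~\cite{Montanari,RT}.

\begin{lemma}\label{lem:pin}
Let $\xi=(\xi_1,\dots,\xi_k)$ have entries in a fixed finite set, where $k/n$ has a finite positive limit, and let $A$ be a side variable. There are a constant $H^*(\xi|A)$ and a nonrandom set $T$ of $o(n)$ indices with the following property. Suppose that $H(W)=o(n)$ and that $W$ determines $\xi_T$. Then
\begin{equation}\label{eq:pin1}
\lim\frac1k\sum_iH(\xi_i|A,W)=H^*(\xi|A),
\end{equation}
and for every $\eta>0$ there is a $\delta>0$ such that, for every $V$,
\begin{equation}\label{eq:pin2}
\lim\frac1nI(\xi;V|A,W)\le\delta\quad\Longrightarrow\quad\lim\frac1k\sum_iI(\xi_i;V|A,W)\le\eta.
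\end{equation}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

We say that such a $W$ \emph{pins} $\xi$ given $A$, and we omit $A$ when it is constant. Property~\eqref{eq:pin2} depends only on the law of $(\xi,A,W)$. If $\xi\in\Sigma^n$, then Pinsker's inequality and $\operatorname{diam}\Sigma=\sqrt2$ give
\begin{equation}\label{eq:mean}
\big\|\E[\xi|A,W,V]-\E[\xi|A,W]\big\|_2^2\le\frac1n\sum_iI(\xi_i;V|A,W).
\end{equation}

\subsection{Linearizing the Averaged Decoder}

Let $G(y,S)\in\Sigma^n$ list the distributions of the decoded letters when $y$ is stored and $S$ is the set of unerased cells. It depends on $y$ only through $y_S$. Let $F(y)=\E_SG(y,S)$, so that $\lim\E d(X^n,F(Y))=d_0$.

Put $\tau=\sqrt{(1-\rho)/\rho}$ and fix an integer $r\ge2+4\tau^2$. Round each entry of $F(y)$ to a fixed finite $(1/r)$-net of $\Sigma$, and call the result $\xi(y)$. We write $\xi=\xi(Y)$. By~\eqref{eq:lip},
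\begin{equation}\label{eq:xi}
\lim\E\, d(X^n,\xi)\le d_0+1/r.
\end{equation}

For a partition $I_1,\dots,I_r$ of the cells, let $Y_{[a]}$ be the restriction of $Y$ to $I_a$, and let $Y_{[-a]}$ be the remaining cells. We show that, once $Y_{[-a]}$ is fixed, $\xi$ is nearly a sum of functions of single cells.

\begin{lemma}\label{lem:linear}
There are a partition $I_1,\dots,I_r$ and $(\mathbb R^{\cX})^n$-valued functions $g_a$, $g_a'$ and $b_j$ such that
\[
\xi=g_a'(Y_{[-a]})+\sum_{j\in I_a}b_j(Y_{[-a]},Y_j)+R_a\qquad(1\le a\le r),
\]
where, for a constant $K$ depending only on $\rho$,
\[
\sum_a\|\xi-g_a(Y_{[-a]})\|_2^2\le K,\qquad
\sum_a\sum_{j\in I_a}\|b_j(Y_{[-a]},Y_j)\|_2^2\le K,\qquad
\sum_a\|R_a\|_2^2\le\frac Kr.
\]
\end{lemma}
\begin{IEEEproof}
Fix $y$. Represent $S$ by the vector with $u_j=1/\tau$ for $j\in S$ and $u_j=-\tau$ otherwise. Let
\[
P(u)=\sum_{T}\widehat G(T)\prod_{j\in T}u_j
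\]
be the multilinear polynomial that equals $G(y,S)$ at these vectors. Under the erasure channel, the $u_j$ are independent with mean 0 and variance 1. Hence $P(0)=F(y)$ and $\sum_T\|\widehat G(T)\|^2\le1$. If $u$ is any real vector with $u_j=-\tau$ for all $j$ in a set $I$, then $P(u)$ is interpolated from values $G(y,S)$ with $S\cap I=\emptyset$. It therefore does not depend on $y_I$.

Given $I$, now take $u_j=-\tau$ for $j\in I$ and $u_j=\tau/(r-1)$ otherwise, and define
\[
g=P(u),\qquad g'=P(u)-\sum_{j\notin I}u_j\partial_jP(u),\qquad b_j=\tau\,\partial_jP(u)\quad(j\in I).
\]
A partial derivative of a multilinear polynomial is a difference quotient. So $g$ and $g'$ do not depend on $y_I$, and $b_j$ does not depend on $y_{I\setminus\{j\}}$. The remainder is
\[
R^0=F(y)-g'-\sum_{j\in I}b_j=\sum_{|T|\ge2}(|T|-1)\widehat G(T)\prod_{j\in T}u_j.
\]
Let $I$ contain each cell independently with probability $1/r$. The $u_j$ are then independent with mean 0 and variance $\alpha=\tau^2/(r-1)\le1/4$. By orthogonality, and since $\partial_jP$ does not involve $u_j$,
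\begin{align*}
\E_I\|F(y)-g\|^2&=\sum_{T\ne\emptyset}\alpha^{|T|}\|\widehat G(T)\|^2\le\alpha,\\
\E_I\sum_{j\in I}\|b_j\|^2&=\frac{\tau^2}{r}\sum_{T\ne\emptyset}|T|\alpha^{|T|-1}\|\widehat G(T)\|^2\le\alpha,\\
\E_I\|R^0\|^2&=\sum_{|T|\ge2}(|T|-1)^2\alpha^{|T|}\|\widehat G(T)\|^2\le\alpha^2.
\end{align*}
Assign the cells to $r$ parts independently and uniformly, and average over $Y$. Some partition satisfies
\[
\sum_a\Big(\|F(Y)-g_a\|_2^2+\sum_{j\in I_a}\|b_j\|_2^2+\alpha^{-1}\|R_a^0\|_2^2\Big)\le3r\alpha\le6\tau^2.
\]
Since $\|\xi-F(Y)\|\le1/r$, the lemma holds with $K=24\tau^4+12\tau^2+2$.
\end{IEEEproof}

\subsection{Removing Side Information}

We now use optimality. The next theorem says that side information of small positive rate can be reduced to rate zero while hardly changing the averaged decoder output.

\begin{theorem}\label{thm:decouple}
For the fixed code, decoders and $r$, there is a $\delta>0$ with the following property. If $\lim\frac1nI(V;Y)\le\delta$, then on an extension of the probability space there is a word $Y'\in\cY^N$ such that
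\[
I(V;Y')=o(n)\qquad\text{and}\qquad\lim\|\xi(Y)-\xi(Y')\|_2^2\le\frac{5K}{\sqrt r}.
\]
\end{theorem}
\begin{IEEEproof}
We write $o_\delta(1)$ for a quantity whose limit in $n$ tends to zero as $\delta\to0$, uniformly in $V$. Take the partition of Lemma~\ref{lem:linear}. Taking a union of $r$ sets from Lemma~\ref{lem:pin}, we find one variable $W=\xi_T$ that pins $\xi$ given $Y_{[-a]}$ for every $a$. It does not depend on $V$.

Let $\kappa_a$ be the conditional law of $Y_{[a]}$ given $(Y_{[-a]},W)$. By~\eqref{eq:div} and the chain rule,
\begin{equation}\label{eq:kappa}
\E D\big(\kappa_a(\cdot|Y_{[-a]},W)\,\|\,Q^{I_a}\big)\le D(\Law(Y)\|Q^N)+H(W)=o(n).
\end{equation}

\emph{1) Construction.} We replace the parts of $Y$ one at a time. Put
\begin{align*}
Y^{(a)}&=(Y'_{[1]},\dots,Y'_{[a]},Y_{[a+1]},\dots,Y_{[r]}),&\xi^{a}&=\xi(Y^{(a)}),\\
\Gamma_a&=(V,W,Y_{[-a]},Y'_{[1]},\dots,Y'_{[a-1]}),&A_a&=(Y^{(a-1)}_{[-a]},W).
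\end{align*}
Note that $\Gamma_a$ determines $A_a$. Given $\Gamma_a$, couple $\Law(Y_{[a]}|\Gamma_a)$ to $\kappa_a(\cdot|A_a)$ with the least expected Hamming distance. Draw $Y'_{[a]}$ from this coupling, given $Y_{[a]}$. Then
\begin{equation}\label{eq:fresh}
\Law(Y'_{[a]}|\Gamma_a)=\kappa_a(\cdot|A_a),
\end{equation}
and by induction each $(Y^{(a)},W)$ has the law of $(Y,W)$. Set $Y'=Y^{(r)}$. The chain rule, convexity of divergence, \eqref{eq:kappa} and~\eqref{eq:fresh} give
\[
I(V;Y')\le\E D(\Law(Y'|V)\|Q^N)\le\sum_a\E D(\Law(Y'_{[a]}|\Gamma_a)\|Q^{I_a})=o(n).
\]

\emph{2) Few cells change.} Let $\beta_a=\E D(\Law(Y_{[a]}|\Gamma_a)\|Q^{I_a})$. The chain rule gives
\[
\beta_a\le D(\Law(Y)\|Q^N)+I(V;Y)+H(W)+\sum_{a'<a}H(Y'_{[a']}|Y_{[a']}).
\]
Put $p_a=\E d_H(Y_{[a]},Y'_{[a]})/N$. Applying (F3) to both laws in the coupling yields $p_a\le\sqrt{\beta_a/(2N)}+o(1)$. Fano's inequality yields $H(Y'_{[a]}|Y_{[a]})\le N(h_2(p_a)+p_a\log|\cY|)$. Since $r$ is fixed, induction on $a$ shows that
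\begin{equation}\label{eq:few}
\beta_a/n=o_\delta(1),\qquad p_a=o_\delta(1).
\end{equation}

Let $m_a=\E[\xi^{a-1}|A_a]$. By~\eqref{eq:fresh}, $\E[\xi^a|\Gamma_a]=m_a$. Also $I(\xi^{a-1};\Gamma_a|A_a)\le I(Y_{[a]};\Gamma_a)\le\beta_a$. Hence \eqref{eq:pin2} and~\eqref{eq:mean} imply
\begin{equation}\label{eq:drift}
\big\|\E[\xi^{a-1}-\xi^a\,|\,\Gamma_a]\big\|_2=o_\delta(1).
\end{equation}

\emph{3) Only the remainder moves.} We claim that
\begin{equation}\label{eq:step}
\|\xi^{a-1}-\xi^a\|_2\le2\|R_a\|_2+o_\delta(1).
\end{equation}
Condition on $A_a$, and abbreviate $b_j(Y^{(a-1)}_{[-a]},y)$ to $b_j(y)$. Let $q=\min_yQ(y)$. Call a pair $(j,y)\in I_a\times\cY$ \emph{rare} if cell $j$ has level $y$ with probability less than $q/2$ under $\kappa_a(\cdot|A_a)$. The marginal of such a cell has divergence at least $q^2/2$ from $Q$. Divergence from a product law is at least the sum of the marginal divergences. So, by~\eqref{eq:kappa}, the expected number of rare pairs is $o(n)$.

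Let $\mathbf M$ be the linear map whose columns are the vectors $b_j(y)$ of the pairs that are not rare, with the standard Euclidean norm on its domain. By Lemma~\ref{lem:linear}, the expected sum of its squared singular values is at most $2K/q$. For $\Lambda>0$, let $\mathcal S$ be spanned by the $b_j(y)$ of the rare pairs and by the left singular vectors of $\mathbf M$ whose squared singular values exceed $\Lambda/n$. This subspace is a function of $A_a$, and
\[
\E\dim\mathcal S\le\frac{2Kn}{q\Lambda}+o(n).
\]
Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Modulo $\mathcal S$, the sum $\sum_{j\in I_a}(b_j(Y_j)-b_j(Y_j'))$ equals $\mathbf Mz$ for a vector $z$ with $|z|^2\le2d_H(Y_{[a]},Y'_{[a]})$. The term $g_a'$ is the same for $Y^{(a-1)}$ and $Y^{(a)}$, and both words have the law of $Y$. Therefore
\begin{equation}\label{eq:low}
\|(1-\Pi)(\xi^{a-1}-\xi^a)\|_2\le2\|R_a\|_2+\sqrt{2\Lambda p_aN/n}.
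\end{equation}

To bound the component in $\mathcal S$, fix $\eta\in(0,1)$. The unit ball of $\mathcal S$ has an $\eta$-net with at most $(3/\eta)^{\dim\mathcal S}$ points. Let $V'$ be a net point nearest to $\Pi\xi^a$. Then
\[
\big\|\Pi\xi^a-\Pi\,\E[\xi^a|A_a,V']\big\|\le2\eta,\qquad H(V'|A_a)\le\log(3/\eta)\,\E\dim\mathcal S.
\]
For large enough $\Lambda$, \eqref{eq:pin2} and~\eqref{eq:mean} give $\lim\|\E[\xi^a|A_a,V']-m_a\|_2\le\eta$. Thus $\lim\|\Pi(\xi^a-m_a)\|_2\le3\eta$. This argument involves only the law of $(\xi^a,A_a)$, which equals that of $(\xi^{a-1},A_a)$ and does not depend on $V$. So $\Lambda$ can be chosen independently of $V$ and $\delta$, and
\[
\lim\|\Pi(\xi^{a-1}-\xi^a)\|_2\le6\eta.
\]
Combine this with \eqref{eq:few} and~\eqref{eq:low}. Letting $\delta\to0$ and then $\eta\to0$ proves~\eqref{eq:step}.

\emph{4) Summing the steps.} Write $g_a=g_a(Y_{[-a]})$. Since $\xi^0$ and $\xi^r$ have the same law,
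\begin{align*}
\|\xi^0-\xi^r\|_2^2&=2\,\E\langle\xi^0-\xi^r,\xi^0\rangle\\
&=2\sum_a\E\langle\xi^{a-1}-\xi^a,g_a\rangle+2\sum_a\E\langle\xi^{a-1}-\xi^a,\xi^0-g_a\rangle.
\end{align*}
The vector $g_a$ is a function of $\Gamma_a$, and $\|g_a\|_2\le1+\sqrt K$. The first term is therefore $o_\delta(1)$ by~\eqref{eq:drift}. By~\eqref{eq:step}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:linear}, the second is at most
\[
4\Big(\sum_a\|R_a\|_2^2\Big)^{1/2}\Big(\sum_a\|\xi-g_a\|_2^2\Big)^{1/2}+o_\delta(1)\le\frac{4K}{\sqrt r}+o_\delta(1).
\]
A small enough $\delta$ gives the stated bound.
\end{IEEEproof}

\section{Lower Bound on the Error Rate}\label{sec:lower}

In this section we turn the decoder output into a process in $\cP$. The arguments adapt the passage between extremality, the very weak Bernoulli property and almost block independence in Ornstein theory; see~\cite{Shields,Austin}. Throughout, $\bU$ is the zero-entropy process given by (F2).

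\subsection{Approximation by Independent Blocks}

Let $\mathcal M_{m,J}$ be the set of laws on $\cX^{mJ}$ that are products of $J$ laws on $\cX^m$. The essential point of the next lemma is that $m$ does not depend on $J$.

\begin{lemma}\label{lem:blocks}
For every $\eps>0$ there is an $m$ such that, for every $J$ and $L=mJ$,
\[
\E\,\bar d_L\big(\Law(X^L|\bU),\mathcal M_{m,J}\big)\le d_0+2\eps.
\]
\end{lemma}
\begin{IEEEproof}
Choose $r$ with $1/r\le\eps$ and $5K/\sqrt r\le\eps^2$, and take $\delta$ from Theorem~\ref{thm:decouple}. Let $\xi^{[m]}$ be the sequence of consecutive length-$m$ blocks of $\xi$, and put $\lambda_m=H^*(\xi^{[m]})/m$. Fix $m$ with $\lambda_m\le\inf_{m'}\lambda_{m'}+\delta$.

Given $J$, group the blocks into \emph{frames} of length $L$. We ignore the fewer than $L$ positions left over. Choose $W$ with $H(W)=o(n)$ that determines $U^n$ and pins both $\xi^{[m]}$ and $\xi^{[L]}$.

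\emph{1) The past of a block has little effect.} Let $\zeta_j$ be the $j$th block of $\xi$, and let $\zeta_j^-$ consist of the earlier blocks in its frame. By~\eqref{eq:pin1} and the chain rule,
\[
\lim\frac1n\sum_jI(\zeta_j;\zeta_j^-|W)=\lambda_m-\lambda_L\le\delta.
\]
Using fresh independent randomness for each $j$, draw $V_j$ from $\Law(\zeta_j^-|\zeta_j,W)$, and put $V=(V_j)$. Then $(V_j,\zeta_j,W)$ has the law of $(\zeta_j^-,\zeta_j,W)$, and
\[
I(V,W;Y)\le H(W)+\sum_jI(V_j;\zeta_j|W)\le\delta n+o(n).
\]
Theorem~\ref{thm:decouple}, applied to $(V,W)$, gives $Y'$ with $I(V,W;Y')=o(n)$ and $\lim\|\xi-\xi(Y')\|_2\le\eps$.

We claim that $I(V_j;Y'|W)$ averages to $o(1)$ over $j$. Choose $T$ so that $V_T$ pins $V$ given $W$. For $j\notin T$, the variables $V_j$ and $V_T$ are independent given $(\zeta_j,W)$. Hence
\[
I(V_j;Y'|W)\le I(\zeta_j;V_T|W)+I(V_j;Y'|W,V_T).
\]
Both terms average to $o(1)$ by~\eqref{eq:pin2}, the first because $H(V_T)=o(n)$ and the second because $I(V;Y'|W,V_T)=o(n)$. The indices in $T$ contribute $o(1)$, so the claim follows.

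Let $\zeta_j'$ be the $j$th block of $\xi(Y')$, and put $\nu_j=\Law(\zeta_j'|W)$. Let $\mathsf T$ be the transportation distance between laws of blocks for the cost $\frac1m\sum_i|v_i-v_i'|$. By the claim and Pinsker's inequality, $\Law(\zeta_j'|V_j,W)$ is on average within $o(1)$ of $\nu_j$ in total variation. The pair $(\zeta_j,\zeta_j')$ therefore shows that $\E\,\mathsf T(\Law(\zeta_j|V_j,W),\nu_j)$ has average at most $\eps+o(1)$. By equality of laws, the same holds for
\[
\E\,\mathsf T\big(\Law(\zeta_j|\zeta_j^-,W),\nu_j\big).
\]

\emph{2) Sequential coupling.} Given $(\zeta_j,\zeta_j^-,W)$, draw $\zeta_j''$ from an optimal coupling of the last two laws, again with fresh randomness. Given $W$, $\zeta_j^-$ and the earlier $\zeta''$-blocks of the frame, the law of $\zeta_j''$ is $\nu_j$. So the $\zeta''$-blocks of each frame are independent given $W$. Draw one letter independently from each distribution listed in these blocks. By \eqref{eq:lip} and~\eqref{eq:xi}, the resulting word is at expected distance at most $d_0+2\eps+o(1)$ from $X^n$. Writing $X_{(b)}$ for the $b$th frame of the source and $k=\lfloor n/L\rfloor$, we obtain
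\begin{equation}\label{eq:givenW}
\lim\frac1k\sum_{b=1}^k\E\,\bar d_L\big(\Law(X_{(b)}|W),\mathcal M_{m,J}\big)\le d_0+2\eps.
\end{equation}

\emph{3) Replacing $W$ by $\bU$.} Put $H_L=H(X^L|\bU)$. Since $W$ determines $U^n$, stationarity and martingale convergence give
\[
\lim\frac1k\sum_bH(X_{(b)}|W)\le H_L.
\]
For an integer $s$, apply the chain rule to the frames in each residue class modulo $s$. Since $\bU$ is determined by any infinite past of $\bX$,
\[
\sum_bH(X_{(b)}|\bU,W)\ge k\,H\big(X^L\,|\,X_i,\ i\le-(s-1)L\big)-sH(W).
\]
Divide by $k$, take the limit in $n$, and then let $s\to\infty$. By (F2), we get $\lim\frac1k\sum_bH(X_{(b)}|\bU,W)\ge H_L$. Thus both $I(X_{(b)};\bU|W)$ and $I(X_{(b)};W|\bU)$ average to $o(1)$. By Pinsker's inequality, $\Law(X_{(b)}|W)$ and $\Law(X_{(b)}|\bU)$ are on average within $o(1)$ in total variation. The lemma now follows from~\eqref{eq:givenW} and stationarity.
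\end{IEEEproof}

\subsection{A Nearby Source That Splits}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\eps>0$ and take $m$ from Lemma~\ref{lem:blocks}. Choose $J$ so large that $L=mJ$ satisfies
\begin{equation}\label{eq:J}
m\big(H(X^L)/L-h\big)\le2\eps^2.
\end{equation}
Fix a finite set of laws on $\cX^m$ that have rational probabilities and form an $\eps$-net in total variation. By the lemma, we can choose a product $\pi(\bU)$ of $J$ such laws, measurably in $\bU$, with
\[
\E\,\bar d_L(\Law(X^L|\bU),\pi(\bU))\le d_0+3\eps.
\]
Let $\pi_b$ be obtained by applying $\pi$ to $\bU$ shifted by $(b-1)L$. Let $\bX^\circ$ be the process whose frames, given $\bU$, are independent with laws $\pi_b$.

Independently for each $b$, draw $\widetilde X_{(b)}$ given $(X_{(b)},\bU)$ from an optimal coupling of $\Law(X_{(b)}|\bU)$ and $\pi_b$. For the first $k$ frames, the data processing inequality gives
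\begin{align*}
\E D\Big(\Law(\widetilde X_{(1)},\dots,\widetilde X_{(k)}|\bU)\,\Big\|\,\bigotimes_{b\le k}\pi_b\Big)
&=\sum_{b\le k}I(\widetilde X_{(b)};\widetilde X_{(1)},\dots,\widetilde X_{(b-1)}|\bU)\\
&\le kH(X^L|\bU)-H(X^{kL}|\bU)\\
&\le k(H(X^L)-Lh).
\end{align*}
The last step uses $H(X^{kL}|\bU)\ge H(X^{kL}|X_i,\ i\le0)=kLh$. Given $\bU$, the reference law is a product over $kJ$ blocks of length $m$. By (F3) and~\eqref{eq:J}, we can couple $\widetilde X$ to $\bX^\circ$ so that the expected fraction of differing blocks is at most $\eps$. Thus, for every $k$, the first $kL$ letters of $\bX$ and $\bX^\circ$ are within $d_0+4\eps$ in $\bar d_{kL}$.

Shift $\bX^\circ$ by an independent uniform phase modulo $L$. The result is stationary, and it is within $d_0+4\eps$ of $\bX$ in $\bar d$ because $\bX$ is stationary. It is a stationary coding of a copy of $\bU$, a periodic phase process $\boldsymbol\Theta$, and an independent i.i.d.\ process. The last can be taken uniform on a finite set, since the block laws are rational.

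The pair $(\bU,\boldsymbol\Theta)$ has at most $L$ ergodic components, each of entropy zero. Our process is therefore a finite mixture of members of $\cP$. In an optimal stationary coupling, conditioning on the ergodic component leaves the law of the ergodic source $\bX$ unchanged. Some member of $\cP$ is thus within $d_0+4\eps$ of $\bX$. Letting $\eps\to0$ gives $\Delta(\bX)\le d_0$.
\end{IEEEproof}

\section{Codes That Attain the Error Floor}\label{sec:codes}

From now on, limits have their usual meaning.

\subsection{From Couplings to Codes}

We first show that a coupling of the source with i.i.d.\ cells can be turned into an optimal code by adding a short protected header.

\begin{lemma}\label{lem:code}
For each $n$, let $(X^n,Y,W)$ be jointly distributed, with $Y\sim Q^N$ and $H(W)=o(n)$. Let $\gamma_n\ge0$ be functions for which $\E\gamma_n(X^n,Y,W)$ is bounded. Then there are maps $y_n,w_n$ on $\cX^n$ with
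\[
\E\gamma_n\big(X^n,y_n(X^n),w_n(X^n)\big)\le\E\gamma_n(X^n,Y,W)+o(1),
\]
and an optimal code with the following properties for some $n'=n-o(n)$. The codeword $\phi_n(X^n)$ begins with $y_{n'}(X^{n'})$. For every $\rho\le1/2$, the value $w_{n'}(X^{n'})$ can be recovered from $Z$ with probability tending to 1.
\end{lemma}
\begin{IEEEproof}
Let $\eta=\eta_n\to0$ slowly enough that $n\eta\to\infty$ and each of the following conditions holds with probability tending to 1:
\[
\Pr\{X^n=x\}\ge e^{-n(h+\eta)},\quad Q^N(y)\le e^{-n(h-\eta)},\quad|c(y)/N-C^*|\le\eta,\quad\Pr\{W=w\}\ge e^{-n\eta}.
\]
This is possible by the Shannon--McMillan theorem, the law of large numbers and Markov's inequality. Call $x$, $y$ or $w$ \emph{typical} if it meets its conditions.

Independently for each $x$, draw $(y_n(x),w_n(x))$ from $\Law(Y,W|X^n=x)$. For a typical $y$, the expected number of typical words mapped to $y$ is
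\[
\sum_{x\ \mathrm{typical}}\Pr\{Y=y|X^n=x\}\le e^{n(h+\eta)}Q^N(y)\le e^{2n\eta}.
\]
Declare a failure if $X^n$, $y_n(X^n)$ or $w_n(X^n)$ is atypical, or if more than $e^{3n\eta}$ other typical words are mapped to $y_n(X^n)$. Averaged over the draw, the failure probability is at most some positive $p_n\to0$. Fix a draw for which $\E\gamma_n+p_n^{-1/2}\Pr\{\text{failure}\}$ is at most its average. It satisfies the stated inequality and has failure probability $o(1)$.

The header lists $w_n(x)$ and the index of $x$ among the typical words mapped to $y_n(x)$. In the absence of failure, this takes $4n\eta+O(1)$ nats. Protect it with a code whose maximal error probability vanishes on the symmetric channel with $\rho=1/2$. This takes $o(n)$ cells. It also protects the header on either channel for $\rho\le1/2$, since the decoder can add noise.

It remains to make room for the header. Let $t_n=o(n)$ bound its length for all block lengths up to $n$, with $t_n\ge1$, and put $k=\lceil\sqrt{nt_n}\rceil$. Apply the construction to the first $n'=n-k$ letters. Store the last $k$ letters by their index in a typical set, using $k(h/\log|\cY|+o(1))$ cells. By~\eqref{eq:range}, this leaves $\Omega(k)$ cells free, which is enough for the header. Only $o(n)$ cells lie outside $y_{n'}$, and $y_{n'}$ is typical with probability tending to 1. The average cost therefore tends to $C^*$.
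\end{IEEEproof}

\begin{remark}
If $|\cX|^n\le|\cY|^N$, the encoder can be made injective by changing it on a set of vanishing probability. This affects neither the asymptotic cost nor the error rate. For $\cX=\cY$ and $f=1$, the encoder is then a permutation of $\cX^n$, as in a direct shaping code.
\end{remark}

\subsection{General Sources}

A process in $\cP$ close to $\bX$ may have a larger entropy rate than $\bX$, so we cannot simply store its i.i.d.\ part. We move the excess randomness into fixed dictionaries, using the soft-covering method; see Cuff~\cite{Cuff}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Write $\Delta=\Delta(\bX)$. Choose a coding of a pair $(\bB,\bU)$, as in the definition of $\cP$, that is within $\Delta+\eps$ of $\bX$. Lift an optimal coupling to a stationary coupling of $\bX$ with $(\bB,\bU)$, and pass to an ergodic component with no larger error probability. Both marginals are ergodic, so they are unchanged. Approximating the coding by a finite window, we obtain $k$ and $g$ with
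\begin{equation}\label{eq:window}
\Pr\{X_0\ne g(B_{-k}^k,U_{-k}^k)\}\le\Delta+2\eps.
\end{equation}

\emph{1) Random dictionaries.} Let $m$ be large, $\ell=\lceil(1+\eps)fm\rceil$ and $J=\lfloor N/\ell\rfloor$. A random \emph{dictionary} $\bD$ assigns to each $y\in\cY^\ell$ an independent word $\bD(y)$ with the law of $B_1^m$. Let $\widehat Y\sim Q^\ell$ be independent of $\bD$, and let $B_{(j)}$ be the $j$th length-$m$ block of $\bB$. Independently for $1\le j\le J$, draw $(\bD_j,Y_{(j)})$ from the law of $(\bD,\widehat Y)$ conditioned on $\bD(\widehat Y)=B_{(j)}$. These pairs are i.i.d.\ copies of $(\bD,\widehat Y)$.

Let $O_j$ consist of $\bX$, $\bU$ and all of $\bB$ before block $j$. Let $p(O_j)$ be the total variation distance between $\Law(\bD_j|O_j)$ and $\Law(\bD)$. We show that $p=\E p(O_j)$ tends to 0 as $m\to\infty$. Put
\[
\imath(b)=\log\frac{\Pr\{B_{(j)}=b|O_j\}}{\Pr\{B_{(j)}=b\}}.
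\]
By the chain rule and the ergodic theorem, $\imath(B_{(j)})/m$ converges in probability to
\[
H(B_0)-H(B_0|\bX,\bU,B_{-\infty}^{-1})=h(\bB)+h(\bX,\bU)-h(\bX,\bU,\bB)\le h.
\]
Here $h(\cdot)$ denotes entropy rate, and the equality is Pinsker's formula~\cite{Glasner}.

The density of $\Law(\bD_j|O_j)$ with respect to $\Law(\bD)$ is $\sum_yQ^\ell(y)e^{\imath(\bD(y))}$. Under $\Law(\bD)$, its terms are independent and their means sum to 1. For $s>0$, the sum of the terms that are at most $s$ has variance at most $s$. Bounding the other terms by their mean gives
\[
p\le\tfrac12\sqrt s+\Pr\big\{Q^\ell(Y_{(j)})e^{\imath(B_{(j)})}>s\big\}.
\]
Since $\ell H(Q)\ge(1+\eps)mh$, the choice $s=e^{-\eps mh/2}$ shows that $p\to0$.

\emph{2) Making the dictionaries independent of the source.} Given $(O_j,\bD_j)$, draw $\bD_j'$ by the standard maximal coupling of $\Law(\bD_j|O_j)$ with $\Law(\bD)$. Given $O_j$ and the earlier $\bD'_i$, its law is $\Law(\bD)$. Hence the list $\underline{\bD}'=(\bD_j')_{j\le J}$ is independent of $(\bX,\bU)$. Define the lists $\underline{\bD}$ and $\underline Y$ in the same way.

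The pattern of indices with $\bD_j'\ne\bD_j$ has entropy at most $Jh_2(p)$. Given this pattern and all the unprimed variables, the changed dictionaries are independent. The $j$th has density at most $1/p(O_j)$ with respect to $\Law(\bD)$. Since $\underline Y$ and $\underline{\bD}$ are independent,
\[
I(\underline Y;\underline{\bD}')\le I(\underline Y;\underline{\bD}'|\underline{\bD})\le Jh_2(p)+\sum_j\E\Big[p(O_j)\log\frac1{p(O_j)}\Big]\le2Jh_2(p).
\]
Apply (F3) to the $J$ words of $\underline Y$, conditionally on $\underline{\bD}'$. We obtain $\underline Y'\sim Q^{\ell J}$, independent of $\underline{\bD}'$, that differs from $\underline Y$ in an expected fraction at most $\sqrt{h_2(p)}$ of its words. Consequently $\bD_j'(Y'_{(j)})\ne B_{(j)}$ for an expected fraction at most $p+\sqrt{h_2(p)}$ of the blocks.

\emph{3) Decoding.} From $\underline Y'$ and $W=U^n$, estimate $B_{(j)}$ by $\bD_j'(Y'_{(j)})$. Apply $g$ wherever its window lies inside one block, and output a fixed letter elsewhere. For large $m$ and $n$, we have $(1-2\eps)n\le Jm\le n$. By~\eqref{eq:window}, the expected error rate is at most
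\[
\Delta+4\eps+2k/m+p+\sqrt{h_2(p)},
\]
which is at most $\Delta+5\eps$ for a large fixed $m$.

Fix a value of $\underline{\bD}'$ whose conditional error rate is no larger. Conditioning on it changes neither the law of $(\bX,\bU)$ nor that of $\underline Y'$. Pad $\underline Y'$ to length $N$ with independent $Q$-distributed cells, and apply Lemma~\ref{lem:code} with $\gamma_n$ equal to the fraction of wrong letters. For $\rho\le1/2$, the decoder recovers the header, fills any erasures arbitrarily, and proceeds as above. A failed cell affects at most $m$ letters. Thus $E_\phi(\rho)\le\Delta+5\eps+\max\{2,fm\}\rho$, a bound that is trivial for $\rho>1/2$. Replacing $\eps$ by $\eps/5$ proves (b).
\end{IEEEproof}

\subsection{Sources with Error Floor Zero}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(c)]
By (F4), we can write $X_i=g(S_i\omega,\sigma^i\bU)$. Here $\omega$ is a random point of the Bernoulli flow, $\bU$ is an independent finite-alphabet zero-entropy process, and $\sigma$ is the shift. The map $S_{1/f}$ is Bernoulli with entropy $H(Q)$. So there is an i.i.d.\ process $Y_j=y(S_{j/f}\omega)$ with marginal $Q$ that determines $\omega$.

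The functions $g(S_t\omega,\bU)$, $0\le t\le1/f$, form a compact set for convergence in probability. Hence, for every $s\ge1$, there is a $k_s$ with the following property. Each $X_i$ can be estimated, with error probability at most $4^{-s}$, from the $Y_j$ with $|j-\lfloor fi\rfloor|\le k_s$ and the $U_j$ with $|j-i|\le k_s$.

Let $d_s$ be $1/n$ times the number of errors of these estimates among the positions whose windows lie inside $Y_1^N$ and $U_1^n$. Apply Lemma~\ref{lem:code} with $W=U^n$ and $\gamma_n=\sum_{s\ge1}2^sd_s$, which has mean at most 1. The resulting optimal code satisfies
\[
E_\phi(\rho)\le2^{-s}+(2k_s+1)\rho
\]
for all $s$ and all $\rho\le1/2$. Therefore $E_\phi(\rho)\to0$ as $\rho\to0$.
\end{IEEEproof}

\section{Conclusion}

We determined the error floor of minimum-cost shaping codes for stationary ergodic sources on the erasure and symmetric channels, in the range~\eqref{eq:range}. The floor is the $\bar d$-distance from the source to the sources that split. It is the same for all costs and rates in this range, and for lossless compression to the entropy rate. Our codes use knowledge of the source. We do not know whether a universal code, in the spirit of direct shaping, can attain the floor for every source.

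\appendices
\section{Proof of Lemma~\ref{lem:pin}}

\begin{IEEEproof}
Write $\overline H(\xi|\cdot)=\frac1k\sum_iH(\xi_i|\cdot)$. For $\theta>0$, define
\[
e(\theta)=\lim\ \min_{|T|\le\theta k}\overline H(\xi|A,\xi_T),\qquad H^*=H^*(\xi|A)=\sup_{\theta>0}e(\theta).
\]
For each $n$, choose $T$ to minimize $\max\{|T|/k,\ \overline H(\xi|A,\xi_T)-H^*\}$. The limit of this minimum is at most $\theta$ for every $\theta>0$. Hence $|T|=o(n)$, and every $W$ that determines $\xi_T$ satisfies
\begin{equation}\label{eq:appup}
\lim\overline H(\xi|A,W)\le H^*.
\end{equation}

Next let $V'$ be any side variable, and put $s=\lfloor\theta k\rfloor$. Let $\mathbf i=(i_1,\dots,i_s)$ be i.i.d.\ uniform indices, independent of everything else. By the chain rule,
\begin{align*}
I(\xi;V'|A)&\ge\sum_{u=1}^sI(\xi_{i_u};V'\,|\,A,\xi_{i_1},\dots,\xi_{i_{u-1}},\mathbf i)\\
&\ge s\Big(\min_{|T'|\le\theta k}\overline H(\xi|A,\xi_{T'})-\overline H(\xi|A,V')\Big).
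\end{align*}
It follows that
\begin{equation}\label{eq:applow}
\lim\overline H(\xi|A,V')\ge e(\theta)-\frac1\theta\lim\frac{I(\xi;V'|A)}k.
\end{equation}
Taking $V'=W$ and using~\eqref{eq:appup} proves~\eqref{eq:pin1}. For~\eqref{eq:pin2}, choose $\theta$ with $e(\theta)\ge H^*-\eta/2$, and put $\delta=\frac12\theta\eta\lim(k/n)$. Apply~\eqref{eq:applow} with $V'=(V,W)$, noting that $I(\xi;V'|A)\le H(W)+I(\xi;V|A,W)$. This gives $\lim\overline H(\xi|A,W,V)\ge H^*-\eta$. Subtracting from~\eqref{eq:pin1} proves~\eqref{eq:pin2}.
\end{IEEEproof}

\end{document}
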